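# Dimension Doubling in Local Linear Regression and the Gains from Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that averaging the local constant and local linear estimators can improve the rate of convergence of both. We consider the Gaussian kernel, global bandwidths that tend to zero, and the integrated squared error over the whole covariate distribution. For $d$ normal covariates and a bounded, non-harmonic regression function with two bounded continuous derivatives, the error of the local linear estimator at its best bandwidth has exact order $(n\log^2 n)^{-2/(d+2)}$ in probability. This is the usual exponent for $2d$ covariates. At the conventional bandwidth $n^{-1/(d+4)}$ the error diverges when $d\ge5$, whereas the local constant estimator attains $n^{-4/(d+4)}$ up to logarithms. The exponents are the same for a class of light-tailed designs. If the support is a half-space and the regression function has a nonzero normal derivative on the boundary, no constant weight and no pair of bandwidths in the usual range improves on $n^{-3/(d+3)}$. An explicit local weight attains $n^{-4/(d+4)}$ up to logarithms.

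Keywords: Averaging estimator, Local linear estimator, Rate of convergence, Sparse design, Unbounded support.
JEL Classification: C13, C14.

## 1 Introduction

The local linear estimator is generally preferred to the local constant estimator. Its leading bias does not involve the design density, it needs no boundary correction, and it has high minimax efficiency (Fan, 1992, 1993; Ruppert and Wand, 1994). On a bounded domain with a regular density it attains the optimal rate $n^{-4/(d+4)}$ of Stone (1982), while boundary bias limits the local constant estimator to $n^{-3/(d+3)}$; see Zuo et al. (2025) for a recent multivariate statement. Its known weakness is that its conditional variance is unbounded where observations are sparse (Seifert and Gasser, 1996).

Previous work treats this weakness mainly as a finite-sample problem or as a failure of moments. Seifert and Gasser (1996, 2000) and Deng, Chu, and Cheng (2001) study ridging. Cheng, Hall, and Titterington (1997) shrink toward a second curve estimator. Hall and Marron (1997) determine how much shrinkage is needed to recover the classical risk formula, and find that in their setting the Gaussian kernel needs none. Hall, Marron, Neumann, and Titterington (1997) and Gaïffas (2005) analyze univariate densities that vanish at a point, and Kohler, Krzyżak, and Walk (2009) construct rate-optimal estimators for unbounded covariates.

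Liu (2011) proposes an affine combination of local constant and local linear estimators with separate bandwidths, motivated by sparse data. His theory restricts the loss to a compact set on which the density is positive, and there it compares leading constants. His simulations suggest that more is involved. The local linear estimator usually does at least as well as the local constant estimator with a uniform covariate, and usually does worse with a normal covariate.

We remove the restriction on the loss and find that the rates themselves change. In the tails of the design there are about $h^{-d}$ neighborhoods in which the local linear fit interpolates $d+1$ observations. The worst of them contributes about $(nh^{2d})^{-1}$ to the integrated squared error, which exceeds the classical variance term $(nh^d)^{-1}$ by a power of $n$. This happens in a typical sample, and not only on a rare event that inflates an expectation.

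The paper makes two contributions. First, we find the exact order of the error of the local linear estimator in every dimension, including the logarithmic factor. The lower bound covers every data-dependent global bandwidth that tends to zero. Second, we determine what constant and local weights can achieve. The table gives the rates up to logarithms, for the Gaussian kernel and under the conditions of Theorems 2–5.

| Estimator | Light tails, support $\mathbb R^d$ | Light tails, support a half-space |
|---|---|---|
| Local linear | $n^{-2/(d+2)}$ | $n^{-2/(d+2)}$ |
| Local constant | $n^{-4/(d+4)}$ | $n^{-3/(d+3)}$ |
| Best constant weight | $n^{-4/(d+4)}$ | $n^{-3/(d+3)}$ |
| Local weight | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |

The entries $n^{-4/(d+4)}$ are upper bounds and equal the minimax rate. For the other entries we prove matching upper and lower bounds. To our knowledge, the first row and the lower bound for constant weights are new.

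Section 2 defines the estimators. Section 3 gives the rates of the two component estimators. Section 4 compares constant and local weights, and Section 5 concludes. All proofs are in the appendix.

## 2 Model and Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $x_i\in\mathbb R^d$ and
$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i|x_i)=0. \tag{2.1}$$
The kernel is $k(u)=\exp(-|u|^2/2)$. For a point $x$ and a bandwidth $h$, write $u_i=(x_i-x)/h$ and $k_i=k(u_i)$. The local constant estimator is
$$\hat m_{lc,h}(x)=\sum_i k_iy_i\Big/\sum_i k_i. \tag{2.2}$$

The local linear estimator is the intercept in the regression of $y_i$ on $(1,u_i')$ with weights $k_i$. Define
$$T(x)=\min_{\beta\in\mathbb R^d}\sum_i k_i(1-\beta'u_i)^2, \tag{2.3}$$
and let $\hat\beta$ be a minimizer. Whenever $T(x)>0$, partitioned regression gives
$$\hat m_{ll,h}(x)=T(x)^{-1}\sum_i k_i(1-\hat\beta'u_i)y_i. \tag{2.4}$$
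If the design has a density and $n>d$, then almost surely $T(x)>0$ for all $x$. The local polynomial estimator of degree $p$ is the intercept obtained by using all monomials in $u_i$ of degree at most $p$.

The averaging estimator of Liu (2011) is
$$\hat m_{lw}(x)=\lambda\,\hat m_{ll,h_{ll}}(x)+(1-\lambda)\,\hat m_{lc,h_{lc}}(x), \tag{2.5}$$
where $\lambda$ may be a constant or a function of $x$. The bandwidths never depend on $x$.

Let $P_X$ be the distribution of $x_i$, and write $\|g\|_A^2=\int_A g^2\,dP_X$. The loss is
$$\mathrm{ISE}(\hat m)=\int(\hat m-m)^2\,dP_X,$$
which is the excess squared error in predicting a new observation.

## 3 Asymptotic Properties

The support $\mathcal X$ is either $\mathbb R^d$ or the half-space $\{x:x^{(1)}\ge0\}$. We write $\xi_n\asymp_p a_n$ if $\xi_n/a_n$ and $a_n/\xi_n$ are both $O_p(1)$. The symbol $\ell_n$ denotes a fixed power of $\log n$, which may change between occurrences.

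**Assumption 1.** The design has a density $f$ that is positive on $\mathcal X$. For some $A\ge1$ and all $x,z\in\mathcal X$,
$$|\log f(x)-\log f(z)|\le A(1+|x|+|z|)^A|x-z|,\qquad f(x)\le A\exp(-|x|^{1/A}).$$
For some real $\gamma$, the function $G(\tau)=\mathrm P(f(x_i)\le \tau)$ satisfies $G(\tau)\asymp \tau(\log(1/\tau))^\gamma$ as $\tau\to0$.

**Assumption 2.** The function $m$ and its first two derivatives are bounded and continuous on $\mathcal X$.

**Assumption 3.** The function $\mathrm E(e_i^2|x_i=x)$ is bounded away from zero, and $\mathrm E(|e_i|^j|x_i=x)$ is bounded in $x$ for each $j$.

Every nondegenerate normal distribution satisfies Assumption 1 with $\gamma=d/2-1$. So does a standard normal vector whose first coordinate is replaced by its absolute value. In one dimension, the exponential and logistic distributions satisfy it with $\gamma=0$.

Define
$$N_n(h)=h^{-d}(\log n)^{\gamma-d/2},\qquad V_n(h)=N_n(h)^2/n. \tag{3.1}$$
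For a normal design, $V_n(h)=(nh^{2d}\log^2n)^{-1}$.

**Theorem 1.** *Under Assumptions 1–3, let $h_n=n^{-a+o(1)}$ be nonrandom, with $0<a<1/d$. There is a constant $C$ such that, for every $t\ge1$,*
$$\limsup_{n\to\infty}\mathrm P\Big(\mathrm{ISE}(\hat m_{ll,h_n})>t\{h_n^4+V_n(h_n)\}\Big)\le \frac{C}{\sqrt t}, \tag{3.2}$$
*and, for every $t>0$,*
$$\liminf_{n\to\infty}\mathrm P\Big(\inf_{0<h\le h_n}\mathrm{ISE}(\hat m_{ll,h})\ge tV_n(h_n)\Big)\ge\frac1{1+C\sqrt t}. \tag{3.3}$$
*The bound (3.3) also holds for the local polynomial estimator of any degree $p\ge1$, with $C$ depending on $p$.*

The square in (3.1) has a simple explanation. About $N_n(h)$ groups of $d+1$ observations are so isolated that the local fit interpolates them. A group lies within relative distance $\epsilon$ of a hyperplane with probability of order $\epsilon$. Its interpolant then has squared error of order $\epsilon^{-2}$ on a set of design probability about $1/n$. The flattest group has $\epsilon$ of order $1/N_n(h)$. The bound (3.2) shows that nothing larger occurs.

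For a normal design and $h=n^{-1/(d+4)}$, Theorem 1 gives
$$\mathrm{ISE}(\hat m_{ll,h})\asymp_p n^{(d-4)/(d+4)}(\log n)^{-2}.$$
The error is of order $n^{-3/5}(\log n)^{-2}$ for $d=1$. It decreases only logarithmically for $d=4$ and diverges for $d\ge5$. It also remains random after normalization, with an upper tail of order $t^{-1/2}$. Raising the degree does not remove the problem: by (3.3), the bandwidth $n^{-1/(2s+d)}$ appropriate to smoothness $s$ gives a divergent error whenever $d>2s$.

We next optimize over the bandwidth. Fix $0<\delta<(d+4)^{-2}$ and any sequence $\bar h_n\to0$ with $\bar h_n\ge n^{-\delta}$. Let
$$\mathcal H_n=[n^{-1/d+\delta},\bar h_n],\qquad h_*=\{n(\log n)^{d-2\gamma}\}^{-1/(2d+4)},$$
so that $h_*^4=V_n(h_*)$.

**Theorem 2.** *Under Assumptions 1–3, if $\operatorname{tr}\nabla^2m$ is not identically zero, then*
$$\inf_{0<h\le\bar h_n}\mathrm{ISE}(\hat m_{ll,h})\asymp_p\{n(\log n)^{d-2\gamma}\}^{-2/(d+2)}. \tag{3.4}$$
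*The bandwidth $h_*$ attains this order.*

The infimum is taken with knowledge of both the sample and $m$. The lower bound therefore applies to cross-validation, plug-in rules, and every other selector with values in $(0,\bar h_n]$. Since $2/(d+2)=4/(2d+4)$, the estimator behaves as if the number of covariates had doubled.

The local constant estimator cannot extrapolate, and it escapes this effect.

**Theorem 3.** *Let Assumptions 1–3 hold. If $\mathcal X=\mathbb R^d$ and $h=n^{-1/(d+4)}$, then $\mathrm{ISE}(\hat m_{lc,h})=O_p(\ell_nn^{-4/(d+4)})$. If $\mathcal X$ is the half-space and $h=n^{-1/(d+3)}$, then $\mathrm{ISE}(\hat m_{lc,h})=O_p(\ell_nn^{-3/(d+3)})$.*

Both rates are faster than (3.4) by a power of $n$. Thus the customary ranking of the two estimators is reversed, even in the presence of a boundary.

## 4 Weight Selection

On the half-space, one estimator fails in the tails and the other at the boundary. The two-step and joint cross-validation methods of Liu (2011) both select a constant weight. The next theorem shows that no constant weight improves on the exponent of the better component.

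**Theorem 4.** *Under Assumptions 1–3, let $\mathcal X$ be the half-space. Suppose that $\operatorname{tr}\nabla^2m$ is not identically zero and that $\partial m/\partial x^{(1)}$ is nonzero at some boundary point. For each $\epsilon>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathrm P\Big(\inf_{\lambda\in\mathbb R}\ \inf_{h_{ll},h_{lc}\in\mathcal H_n}\mathrm{ISE}(\hat m_{lw})\ge cn^{-3/(d+3)}\Big)\ge1-\epsilon. \tag{4.1}$$

By Theorem 3, the weight $\lambda=0$ attains this bound up to logarithms. Negative weights and unequal bandwidths do not change the exponent.

Now take $h_{ll}=h_{lc}=h$ and use the local weight
$$\lambda(x)=\frac{T(x)}{1+T(x)}, \tag{4.2}$$
with $\hat m_{lw}(x)=\hat m_{lc,h}(x)$ when $T(x)=0$. This amounts to adding to the local linear fit one artificial observation at $x$, with response $\hat m_{lc,h}(x)$. It is a shrinkage estimator of the type proposed by Cheng, Hall, and Titterington (1997). Its risk can be bounded without any condition on the design.

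**Theorem 5.** *Let $P_X$ be any distribution on $\mathbb R^d$. Suppose that $\mathrm E(e_i^2|x_i)\le\bar\sigma^2$, and that $m$ is twice continuously differentiable, with $|m|\le M_0$ and $\|\nabla^2m\|_{op}\le M_2$, on a convex set containing the support. Let $\mathcal Q_h$ be a grid of cubes of side $h$. For all $n\ge1$ and $h>0$, the estimator with weight (4.2) satisfies*
$$\mathrm E\,\mathrm{ISE}(\hat m_{lw})\le C_d\Big\{M_2^2h^4+(\bar\sigma^2+M_0^2)\sum_{Q\in\mathcal Q_h}\min\big(P_X(Q),n^{-1}\big)\Big\}, \tag{4.3}$$
*where $C_d$ depends only on $d$. Under Assumptions 1–3 and with $h=n^{-1/(d+4)}$, the right side is $O(\ell_nn^{-4/(d+4)})$.*

Under the conditions of Theorem 4, this feasible estimator improves by a power of $n$ on both components and on every constant-weight average, even when those are tuned by an oracle. For one exponential covariate, the exponents are $2/3$ for the local linear estimator, $3/4$ for the local constant estimator and the best constant weight, and $4/5$ for the local weight.

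## 5 Conclusion

Under the light-tailed designs considered here, sparse data determine the rate of the Gaussian-kernel local linear estimator. A variance term of order $(nh^{2d})^{-1}$, up to logarithms, replaces the classical one. When the design also has a boundary, averaging with the local constant estimator recovers the optimal exponent, but the weight must vary with the point of estimation.

The lower bounds concern unmodified estimators with global bandwidths. They do not apply to trimmed or in-sample losses, to clipped or ridged fits, or to nearest-neighbor bandwidths. We have not proved an upper bound matching (3.3) for degrees $p\ge2$, and we have not determined the logarithmic factors in Theorems 3–5.

# Appendix

Constants $c,C>0$ may change from line to line. The ball with center $x$ and radius $r$ is $B(x,r)$. Write
$$\rho(x)=nf(x)h^d,\quad s(x)=(nf(x))^{-1/d},\quad v(h)=(nh^d)^{-1/2},$$
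and let $g_{ll}=\hat m_{ll,h}-m$ and $g_{lc}=\hat m_{lc,h}-m$. Let $R(x)$ be the expectation of $g_{ll}(x)^2$ given the design.

We use one consequence of Assumption 1 throughout. If $f(x)\ge1/n$, then $|x|\le\ell_n$. For such $x$, any fixed $c>0$, and $r\le n^{-c}$,
$$f(z)/f(x)=1+O(\ell_nr)\ \text{ on }B(x,r)\cap\mathcal X,\qquad P_X(B(x,r))\asymp f(x)r^d. \tag{H}$$

## A Proofs of Theorems

**Proof of Theorem 1.** Lemma 5 gives (3.3) for all degrees. To prove (3.2), write $h=h_n$, $H=h\sqrt{\log n}$, $N=N_n(h)$, $V=V_n(h)$, and $\eta=a/20$. Note that $V=n^{2ad-1+o(1)}$. Partition $\mathcal X$ into
$$\mathcal D=\{\rho\ge\log^2n\},\qquad \mathcal O=\{nf<n^\eta\},\qquad \mathcal M=\mathcal X\setminus(\mathcal D\cup\mathcal O).$$

We use the notation $S,\Delta_S,K_S,r_S$ of Lemma 1, with $p=1$. Let $r_j$ be the distance from $x$ to its $j$th nearest design point, and let $S_1$ index the $d+1$ nearest points. If $S$ contains an index $i\notin S_1$, then
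$$K_S/K_{S_1}\le\exp\{-(|x_i-x|^2-r_{d+1}^2)/(2h^2)\}. \tag{A.1}$$

Call $x_i$ *remote* if $nf(x_i)\le n^{2\eta}$. Let $\mathcal G$ be the event on which the conclusions of Lemma 3 hold and, in addition:

- there are at most $n^{3\eta}$ remote points;
- $|\Delta_S|\ge n^{-3(d+1)\eta}$ for every $S$ consisting of remote points;
- $|\Delta_S|\ge n^{-d-2}$ for every $S$.

The expected number of remote points is at most $\ell_nn^{2\eta}$. By Lemma 2(a), the expected numbers of sets in $B(0,\ell_n)$ violating the last two conditions are at most $\ell_nn^{-(d+1)\eta}$ and $\ell_n/n$. Hence $\mathrm P(\mathcal G)\to1$. We bound $\int Rf$ on $\mathcal G$.

*Step 1: the set $\mathcal D$.* Lemma 3(b) gives $T\ge c\rho$ and $\sum k_i|u_i|^4\le C\rho$. The volume of $\mathcal D$ is at most $\ell_n$. By (B.1),
$$\int_{\mathcal D}Rf\le Ch^4+\ell_n/(nh^d)=Ch^4+o(V).$$

*Step 2: the set $\mathcal O$.* Let $x\in\mathcal O$, and suppose that $x_i$ is not remote. The segment joining them contains a point $z$ with $nf(z)=n^\eta$. Assumption 1 gives $|x_i-z|\ge1/\ell_n$. By Lemma 3(a), at least $d+1$ design points lie within $n^{-\eta/d}\log^2n$ of $z$. Therefore $|x_i-x|-r_{d+1}\ge1/\ell_n$.

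It follows that $S_1$ consists of remote points. By (A.1), $K_S/K_{S_1}$ is smaller than any power of $1/n$ unless $S$ also consists of remote points. Keeping only $S_1$ in the denominator of (B.3), we obtain
$$R(x)\le\ell_nn^{9(d+1)\eta}(1+|x|)^{2d+4}.$$
Since $\int_{\mathcal O}(1+|x|)^{2d+4}f\le\ell_nn^{\eta-1}$ and $(9d+10)\eta<2ad$, we have $\int_{\mathcal O}Rf=o(V)$.

*Step 3: a pointwise bound on $\mathcal M$.* Here $s=s(x)\le n^{-\eta/d}$, $h\le s\log^2n$, and $r_{d+2}\le s\log^2n$. Put
$$\kappa(x)=\exp\{-(r_{d+2}^2-r_{d+1}^2)/(2h^2)\}.$$
Let $S_2$ index the $d$ nearest points and the $(d+2)$th nearest. Then $K_{S_2}=\kappa K_{S_1}$, and $K_S\le\kappa K_{S_1}$ for all $S\ne S_1$. At most $\ell_n$ sets lie within $B(x,s\log^5n)$. For every other set, (A.1) is at most $\exp(-\log^6n/4)$. Since $s^{2d}\ge cn^{-2}$, (B.3) yields
$$R(x)\le C\,\frac{(r_{d+1}+s)^{2d}+\kappa\ell_ns^{2d}}{\Delta_{S_1}^2+\kappa\Delta_{S_2}^2}. \tag{A.2}$$

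*Step 4: points of $\mathcal M$ with $\kappa>n^{-\eta}$.* At these points,
$$R(x)\le\frac{\ell_nn^\eta s^{2d}}{\Delta_{S_1}^2+\Delta_{S_2}^2+n^{-2d-4}}.$$
Bound the right side by its sum over all ordered $(d+2)$-tuples of design points in $B(x,s\log^2n)$. After this ball is rescaled to the unit ball, each point has density at most $\ell_n/n$ there. With the notation of Lemma 2(b),
$$\mathrm E\big[R(x)1_{\mathcal G}1\{\kappa>n^{-\eta}\}\big]\le\ell_nn^\eta\int_{B(0,1)^{d+2}}\frac{1}{\Delta^2+\Delta'^2+n^{-2d-4}}\le\ell_nn^{2\eta}.$$
The last step uses Lemma 2(b) and $(b_1+b_2)^{-1}\le b_1^{-\theta}b_2^{\theta-1}$, with $(1-\theta)(2d+4)=\eta$. Since $P_X(\mathcal M)\le\ell_n/(nh^d)$ and $2\eta<ad$, the expected contribution of these points is $o(V)$.

*Step 5: points of $\mathcal M$ with $\kappa\le n^{-\eta}$.* At these points $r_{d+2}^2\ge r_{d+1}^2+2\eta H^2$. By (A.2), their contribution is at most $C\sum_SY_S$, where
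$$Y_S=\Delta_S^{-2}\int_{\mathcal M_S}(r_S+s(x))^{2d}f(x)\,dx.$$
Here $\mathcal M_S$ consists of the $x\in\mathcal M$ such that $r_S\le s(x)\log^2n$ and no design point outside $S$ is closer to $x$ than $(r_S^2+2\eta H^2)^{1/2}$.

Fix $S$. Let $z$ be its point of smallest index, and write its other points as $z+s(z)w_j$, $j=1,\dots,d$. Put $\bar w=\max_j|w_j|$ and $b=nf(z)H^d$. Then $|\Delta_S|=s(z)^d|\det w|$. For $x\in\mathcal M$ with $r_S\le s(x)\log^2n$, (H) gives $f(x)\asymp f(z)$. It also shows that, given the points in $S$, the probability that $x\in\mathcal M_S$ is at most
$$\exp\{-c(r_S/s(z))^d-cb\}.$$
Moreover, $r_S\ge\max(|x-z|,s(z)\bar w/2)$. Integrating over $x$ and using $f(z)s(z)^d=1/n$, we find
$$\bar Y_S:=\mathrm E(Y_S\,|\,x_i,\ i\in S)\le\frac{C\exp(-c\bar w^d-cb)}{n(\det w)^2}.$$

On the set where $\bar Y_S>0$, the conditional density of $w$ given $z$ is at most $Cn^{-d}$. Apply Lemma 2(a) on each shell $j\le\bar w<j+1$ and sum over $j$. For every $\xi>0$, this gives
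$$\sum_S\mathrm P(\bar Y_S>\xi)\le C(n\xi)^{-1/2}\,n\,\mathrm E\exp\{-cnf(x_1)H^d\}.$$
With $\tau=(nH^d)^{-1}$, the last expectation equals $\int_0^\infty ce^{-cu}G(\tau u)\,du$. We have $G(\tau u)\le C(1+u)G(\tau)$ for $u\le\tau^{-1/2}$, and the remaining range is negligible. Also $nG(\tau)\asymp N$. Hence
$$\sum_S\mathrm P(\bar Y_S>\xi)\le C(V/\xi)^{1/2}. \tag{A.3}$$

*Step 6: conclusion.* Let $\mathcal G_t$ be the intersection of $\mathcal G$ with $\{\max_S\bar Y_S\le tV\}$. By (A.3), $\mathrm P(\mathcal G_t^c)\le Ct^{-1/2}+o(1)$, and
$$\mathrm E\sum_SY_S1\{\bar Y_S\le tV\}\le\int_0^{tV}C(V/\xi)^{1/2}d\xi\le C\sqrt t\,V.$$
The event $\mathcal G_t$ depends only on the design. Steps 1–5 therefore give $\mathrm E[\mathrm{ISE}(\hat m_{ll,h})1_{\mathcal G_t}]\le C(h^4+\sqrt t\,V)$. Markov's inequality proves (3.2). ■

**Proof of Theorem 2.** Apply Theorem 1 with $h_n=h_*$. The bound (3.2) gives the upper bound in (3.4). The bound (3.3), with $t$ small, gives the lower bound over $h\le h_*$. By Lemma 4(b), with probability tending to one, $\mathrm{ISE}(\hat m_{ll,h})\ge ch^4\ge ch_*^4$ for all $h\in[h_*,\bar h_n]$. ■

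**Proof of Theorem 3.** The conditional mean squared error of $\hat m_{lc,h}(x)$ is bounded by a constant everywhere. The set $\{\rho<\log^2n\}$ therefore contributes at most $\ell_n/(nh^d)$ to its integral.

On the complement, apply Lemma 3(b). The conditional variance is at most $C/\rho$, and the conditional bias is
$$h\nabla m(x)'\frac{\sum k_iu_i}{\sum k_i}+O(h^2). \tag{A.4}$$
On $\mathbb R^d$, the ratio in (A.4) is $O(\ell_nh+\sqrt{\log n/\rho})$. On the half-space there is an additional term $O(\exp\{-(x^{(1)})^2/(2h^2)\})$. It contributes $O(h^3)$ to the integrated squared bias, because $x_i^{(1)}$ has a bounded density. Thus the ISE is $O_p(\ell_nh^4+\ell_n/(nh^d))$, plus $O_p(h^3)$ on the half-space. Substitute the stated bandwidths. ■

**Proof of Theorem 4.** Take the sets $B\subset K$ of Lemma 4, with $\operatorname{tr}\nabla^2m\ne0$ on $B$ and $K$ large enough for part (d). Evaluate $g_{ll}$ at $h_{ll}$ and $g_{lc}$ at $h_{lc}$. Put
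$$L=\mathrm{ISE}(\hat m_{lw})^{1/2},\qquad b_n=n^{-3/(2d+6)},\qquad \beta=h_{lc}^{3/2}+v(h_{lc}).$$
Then $\beta\ge b_n$. We claim that, with limiting probability at least $1-\epsilon$, every choice of $(\lambda,h_{ll},h_{lc})$ admits a number $\alpha\ge h_*^2$ such that
$$\|g_{ll}\|_K\le C\alpha,\qquad |\lambda|\alpha\le CL+o(1)|1-\lambda|\beta. \tag{A.5}$$
The constants may depend on $\epsilon$, and the $o(1)$ is uniform.

Suppose first that $h_{ll}\ge h_*$, and take $\alpha=h_{ll}^2$. The first inequality follows from Lemma 4(a). For the second, take the inner product of $\lambda g_{ll}+(1-\lambda)g_{lc}$ with $\operatorname{tr}\nabla^2m$ on $B$, and use Lemma 4(b) and (c).

Suppose next that $h_{ll}<h_*$. Define $h_{(j)}=h_*^{(3/2)^j}$. The intervals $[h_{(j+1)},h_{(j)}]$ with $j\ge0$ and $(3/2)^j/(2d+4)<1/d$ are finite in number and cover $\mathcal H_n\cap(0,h_*]$ for large $n$. On the $j$th interval take $\alpha=V_n(h_{(j)})^{1/2}$. Then $h_{ll}^2\le h_*^2\le\alpha$ and $v(h_{ll})=o(\alpha)$, so Lemma 4(a) again gives the first inequality.

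For the second, apply Lemma 5 to each $h_{(j)}$ with $t$ sufficiently small. With limiting probability at least $1-\epsilon$, each $j$ has a ball $U$ with $P_X(U)\le C/n$ and $\|g_{ll}\|_U\ge c\alpha$. On this ball,
$$\|g_{lc}\|_U\le Cn^{-1/2}\big(1+\max_i|y_i|\big)=o_p(b_n)$$
by Assumption 3. The triangle inequality on $U$ completes the proof of (A.5).

Finally, Lemma 4(d) and the triangle inequality on $K$ give
$$c|1-\lambda|\beta\le L+C|\lambda|\alpha.$$
Combining this with (A.5) yields $|\lambda|\alpha+|1-\lambda|\beta\le CL$. Since $|\lambda|+|1-\lambda|\ge1$ and $h_*^2\ge b_n$ for large $n$, we obtain $L\ge cb_n$. ■

**Proof of Theorem 5.** The conditional mean squared error of $\hat m_{lc,h}$ is at most $\bar\sigma^2+4M_0^2$. Both $\lambda^2/T$ and $(1-\lambda)^2$ are at most $1/(1+T)$. By (B.1), the conditional mean squared error of $\hat m_{lw}(x)$ is at most
$$\frac{C}{1+T(x)}\Big(\bar\sigma^2+M_0^2+M_2^2h^4\sum_ik_i|u_i|^4\Big). \tag{A.6}$$

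We use the exchangeability of leverages, as in Forster and Warmuth (2002). Let $x_0$ be an independent draw from $P_X$. If $x_0$ lies in the cube $Q$, every design point in $Q$ has kernel weight at least $e^{-d/2}$. Hence
$$1+T(x_0)\ge e^{-d/2}\min\Big\{\sum_{i=0}^n1\{x_i\in Q\}\,l(x_i)^2:\ l\text{ affine},\ l(x_0)=1\Big\}.$$
The reciprocal of the minimum is the leverage of $x_0$ in ordinary linear regression on those of $x_0,\dots,x_n$ that lie in $Q$. These leverages sum to at most $d+1$. By exchangeability,
$$\mathrm E\int_Q\frac{dP_X}{1+T}\le\min\Big(P_X(Q),\frac{e^{d/2}(d+1)}{n+1}\Big). \tag{A.7}$$
This bounds the first two terms of (A.6).

For the last term, deleting observation $i$ can only decrease $T$, and makes it independent of $x_i$. Apply (A.7) with $n-1$ observations and sum over $i$:
$$\mathrm E\int\frac{\sum_ik_i|u_i|^4}{1+T}\,dP_X\le C_d\,\mathrm E\sum_{Q}\sup_{x\in Q}k_1|u_1|^4\le C_d.$$
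This proves (4.3). Under Assumption 1, a ball of radius $\ell_n$ has design probability at least $1-1/n$ and meets at most $\ell_nh^{-d}$ cubes. The last assertion follows. ■

## B Lemmas

Let $\phi(x)$ be the vector of the $q$ monomials of degree at most $p$. For a set $S$ of $q$ indices, define
$$\Delta_S=\det(\phi(x_i))_{i\in S},\qquad K_S=\prod_{i\in S}k_i,\qquad r_S=\max_{i\in S}|x_i-x|.$$
Let $\Delta_{S,i}(x)$ be the determinant with $x_i$ replaced by $x$. If the design has a density, all $\Delta_S$ are nonzero almost surely. The polynomial interpolating the observations in $S$ is then
$$I_S(x)=\Delta_S^{-1}\sum_{i\in S}y_i\Delta_{S,i}(x).$$
The identity (B.2) below is due to Jacobi (1841).

**Lemma 1.** *Under the conditions of Theorem 5, if $T(x)>0$, then*
$$R(x)\le T(x)^{-1}\Big(\bar\sigma^2+M_2^2h^4\sum_ik_i|u_i|^4\Big). \tag{B.1}$$
*If $n\ge q$ and all $\Delta_S$ are nonzero, the local polynomial estimator equals*
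$$\sum_S\pi_SI_S(x),\qquad \pi_S=K_S\Delta_S^2\Big/\sum_{S'}K_{S'}\Delta_{S'}^2, \tag{B.2}$$
*and for $p=1$,*
$$R(x)\le C\sum_SK_Sr_S^{2d}(1+r_S^4)\Big/\sum_SK_S\Delta_S^2. \tag{B.3}$$

**Proof.** The weights $w_i=k_i(1-\hat\beta'u_i)/T$ reproduce affine functions and satisfy $\sum w_i^2\le\sum w_i^2/k_i=1/T$. This bounds the variance. The Cauchy–Schwarz inequality, applied to the Taylor remainders, bounds the squared bias and gives (B.1).

To obtain (B.2), solve the normal equations by Cramer's rule and apply the Cauchy–Binet formula to the numerator and denominator.

For $p=1$, Hadamard's inequality gives $|\Delta_{S,i}(x)|\le r_S^d$. Since $I_S$ reproduces affine functions, its conditional mean squared error is at most $C\Delta_S^{-2}r_S^{2d}(1+r_S^4)$. Jensen's inequality in (B.2) gives (B.3). ■

**Lemma 2.** *(a) The set of $w\in B(0,r)^d$ with $|\det w|\le\epsilon$ has Lebesgue measure at most $Cr^{d^2-d}\epsilon$.*

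*(b) For $d+2$ points in $\mathbb R^d$, let $\Delta$ and $\Delta'$ be the determinants, for $p=1$, formed by the first $d$ points together with each of the last two. For $0<\theta<1$, the function $(\Delta^2+\Delta'^2)^{-\theta}$ is integrable over $B(0,1)^{d+2}$.*

**Proof.** In (a), rescale to $r=1$. In (b), subtract the first point from the others. On bounded sets, Lebesgue measure is at most a constant times standard Gaussian measure, so we may take the vectors to be independent and standard normal.

By Gram–Schmidt orthogonalization, $|\det w|$ is distributed as $\chi_d\cdots\chi_2\chi_1$, and $(\Delta^2+\Delta'^2)^{1/2}$ as $\chi_d\cdots\chi_2\chi_2'$. The factors are independent chi variables with the indicated degrees of freedom. Both claims follow because $\chi_1$ has a bounded density and $\mathrm E\chi_j^{-b}<\infty$ for $0<b<2\le j$. ■

The next two lemmas are uniform versions of classical kernel expansions; compare Marron and Härdle (1986) and Einmahl and Mason (2005).

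**Lemma 3.** *Under Assumption 1, fix $\eta\in(0,1)$. The following hold with probability tending to one.*

*(a) We have $\max_i|x_i|\le\ell_n$. For every $x$ with $nf(x)\ge n^\eta$, the ball $B(x,s(x)\log^2n)$ contains at least $d+2$ design points, and $B(x,s(x)\log^5n)$ contains at most $\ell_n$.*

*(b) For $h=h_n$ as in Theorem 1 and every multi-index $|\nu|\le4$, uniformly over $\{\rho\ge\log^2n\}$,*
$$\rho^{-1}\sum_ik_iu_i^\nu=\int_{x+hu\in\mathcal X}k(u)u^\nu\,du+O\big(\ell_nh+\sqrt{\log n/\rho}\big). \tag{B.4}$$
*On a fixed compact subset of $\mathcal X$, (B.4) holds uniformly over $h\in\mathcal H_n$, with $h$ in place of $\ell_nh$. In both cases, the smallest eigenvalue of $\sum_ik_i(1,u_i')'(1,u_i')$ is at least $c\rho$.*

**Proof.** The bound on $\max|x_i|$ follows from the tail condition. By (H), the two balls in (a) have expected counts of orders $\log^{2d}n$ and $\log^{5d}n$. Apply Chernoff's inequality to balls of half and twice the respective radii, centered on a grid of mesh $n^{-2}$ in the relevant region. A union bound proves (a).

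In (b), the summands are bounded and their total variance is at most $C\rho$. By Bernstein's inequality, the sum is within $C\sqrt{\rho\log n}$ of its mean, except with probability smaller than any prescribed power of $1/n$. The sums and their means have polynomially bounded derivatives in $(x,h)$, so a grid of polynomial size makes the bound uniform.

The means follow from (H), after discarding $|u|>\log n$. On compact sets we use instead that $f$ is Lipschitz on $\mathcal X$. The domain of integration in (B.4) always contains $\{u^{(1)}\ge0\}$, which gives the eigenvalue bound. ■

**Lemma 4.** *Under Assumptions 1–3, let $B$ be a closed ball in the interior of $\mathcal X$. Let $K\supset B$ be the intersection of $\mathcal X$ with a closed ball centered at the origin. With probability tending to one, uniformly over $h\in\mathcal H_n$:*

*(a) $\|g_{ll}\|_K\le C(h^2+v(h))$.*

*(b) For $h\ge h_*$, $\|h^{-2}g_{ll}-\frac12\operatorname{tr}\nabla^2m\|_B=o(1)$.*

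*(c) $\int_Bg_{lc}\operatorname{tr}\nabla^2m\,dP_X=o(h^{3/2}+v(h))$.*

*(d) Under the conditions of Theorem 4 and for $K$ large enough, $\|g_{lc}\|_K\ge c(h^{3/2}+v(h))$.*

**Proof.** We first treat the stochastic terms. For $|\nu|\le1$ and $D\in\{B,K\}$, let $Z_\nu(x,h)=\sum k_iu_i^\nu e_i$ and
$$W(h)=(nh^d)^{-1}\int_DZ_\nu^2\,dx=n^{-1}\sum_{i,j}e_ie_j\,a_h(x_i,x_j).$$
Here $|a_h|+|h\partial_ha_h|\le C\exp\{-|x_i-x_j|^2/(8h^2)\}$. Separating diagonal and off-diagonal terms gives $\mathrm EW(h)\asymp1$ and
$$\operatorname{Var}W(h)+\operatorname{Var}(hW'(h))\le C(n^{-1}+h^d).$$
For a continuously differentiable $F$, the one-dimensional Sobolev inequality in $\log h$ states that
$$\sup_{\mathcal H_n}F^2\le C\int_{\mathcal H_n}\{F^2+(hF')^2\}\,dh/h. \tag{B.5}$$
Taking expectations with $F=W-\mathrm EW$ shows that $\sup|W-\mathrm EW|=o_p(1)$. Next take $F=(nh^d)^{-1/2}\int_BZ_0\operatorname{tr}\nabla^2m\,dx$. Then $\mathrm E\{F^2+(hF')^2\}\le Ch^d$, so (B.5) gives $\sup|F|=o_p(1)$.

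By Lemma 3(b), the stochastic terms of both estimators therefore have norm at most $Cv(h)$ on $K$. On $B$, the stochastic term of $\hat m_{lc,h}$ is $(1+o(1))Z_0/\{(2\pi)^{d/2}\rho\}$, uniformly. Its norm is at least $cv(h)$, and its inner product with $\operatorname{tr}\nabla^2m$ is $o(v(h))$.

We now treat the conditional biases. For $x\in K$ and any $\epsilon>0$, the second-order Taylor remainder of $m(x_i)$ is at most $h^2(\epsilon|u_i|^2+C_\epsilon h^2|u_i|^4)$. By (B.4), the local linear bias is $O(h^2)$ on $K$ and equals $\frac12h^2\operatorname{tr}\nabla^2m+o(h^2)$ on $B$. Since $v(h)=o(h^2)$ uniformly over $h\ge h_*$, parts (a) and (b) follow.

By (A.4), the local constant bias on $B$ is $O(h^2+h\sqrt{\log n}\,v(h))$. This is $O(h^2)+o(v(h))$, as one sees by treating $h\le1/\log n$ and $h>1/\log n$ separately. Part (c) follows.

For (d), let $K$ contain a neighborhood in $\mathcal X$ of a boundary point at which the normal derivative is nonzero. For $0\le x^{(1)}\le h$, the ratio in (A.4) has first coordinate at least $c$ and other coordinates $o(1)$. The bias thus has absolute value at least $ch$ on a subset of $K$ of measure at least $ch$. Combining the bounds on $K$ and $B$,
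$$\|g_{lc}\|_K\ge\max\{ch^{3/2}-Cv(h),\ cv(h)-Ch^2\}.$$
Since $h\le\bar h_n\to0$, this proves (d). ■

**Lemma 5.** *Under the conditions of Theorem 1, let $\hat m_{p,h}$ be the local polynomial estimator of degree $p\ge1$. There is a constant $C$ with the following property. For each $t>0$, with probability at least $(1+C\sqrt t)^{-1}-o(1)$, there is a ball $U$ such that*
$$P_X(U)\le C/n,\qquad \inf_{0<h\le h_n}\|\hat m_{p,h}-m\|_U^2\ge tV_n(h_n).$$

**Proof.** Put $H=h_n\sqrt{\log n}$, $N=N_n(h_n)$, and $\epsilon=1/(N\sqrt t)$. It is enough to obtain the lower bound $ctV_n(h_n)$ and then rescale $t$.

*Nearly singular configurations.* If $d\ge2$, let $\psi(x)=x^{(d)}-(x^{(1)})^p$. If $d=1$, let $\psi$ have degree $p$ and $p$ simple roots in $(-1,1)$. In either case, a polynomial of degree at most $p$ that vanishes on $\{\psi=0\}\cap B(0,1)$ is a scalar multiple of $\psi$. We can therefore choose $w_1,\dots,w_{q-1}$ in this set so that $\det(\phi(w_1),\dots,\phi(w_{q-1}),\phi(x))$ is a nonzero multiple of $\psi(x)$. Let $w_q$ be any point of the same set.

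At this configuration, the determinant $\Delta_w$ vanishes and has a nonzero gradient. Hence the configuration has a neighborhood $\mathcal W\subset B(0,1)^q$ on which $\int_{B(0,1)}\Delta_{w,q}(x)^2dx\ge c$, and for which
$$\mathcal W_\epsilon=\{w\in\mathcal W:\epsilon/2\le|\Delta_w|\le\epsilon\}$$
has measure at least $c\epsilon$ for small $\epsilon$.

*Possible locations.* Let $\Lambda>3$ be a constant, chosen below independently of $t$. By Assumption 1, for small $c_0$ the set $\{c_0<nfH^d\le1\}$ has design probability of order $N/n$. Its volume is therefore of order $NH^d=(\log n)^\gamma$. The part within $\Lambda H$ of the boundary of $\mathcal X$ has volume at most $\ell_nH$, which is negligible. A maximal packing gives at least $cN$ points $z_j$ in this set such that the balls $B(z_j,\Lambda H)$ are disjoint and contained in $\mathcal X$. Their design probabilities $p_j$ are at most $C/n$.

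Let $A_j$ be the event that:

- $B(z_j,\Lambda H)$ contains exactly $q$ design points, indexed by $S$;
- their rescaled positions $w_i=(x_i-z_j)/H$ belong to $\mathcal W_\epsilon$ in some order;
- $\int_{B(0,1)}\{\sum_{i\in S}y_i\Delta_{w,i}(x)\}^2dx\ge c_1$.

Given a design satisfying the first two conditions, the integral has mean at least $c$ and a bounded second moment. For small $c_1$, the Paley–Zygmund inequality shows that the third condition has conditional probability at least $c$.

Let $\theta_j$ be the probability that $q$ specified observations satisfy the last two conditions. By (H), $\theta_j\ge cn^{-q}\epsilon$. For $j\ne l$,
$$\mathrm P(A_j)=\binom nq\theta_j(1-p_j)^{n-q}\ge c\epsilon,$$
$$\mathrm P(A_j\cap A_l)=\binom nq\binom{n-q}q\theta_j\theta_l(1-p_j-p_l)^{n-2q}=(1+o(1))\mathrm P(A_j)\mathrm P(A_l),$$
uniformly. Since $\sum_j\mathrm P(A_j)\ge c/\sqrt t$, the second moment inequality gives
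$$\mathrm P\Big(\bigcup_jA_j\Big)\ge(1+C\sqrt t)^{-1}-o(1).$$

*The error on $A_j$.* Let $U=B(z_j,H)$. For $x\in U$, the points in $S$ are within $2H$ of $x$, and all others are at distance at least $(\Lambda-1)H$. For every $S'\ne S$ and every $h\le h_n$,
$$K_{S'}/K_S\le n^{-\{(\Lambda-1)^2-4\}/2}.$$

The determinant $\Delta_S$ equals, up to sign, $\Delta_w$ times a fixed power of $H$. With probability tending to one, all $|x_i|$ and $|y_i|$ are at most $n$. For large $n$, the quantities $\Delta_S^{-2}$, $|I_S(x)|$, $\Delta_{S'}^2$, and $\Delta_{S'}^2|I_{S'}(x)|$ are then bounded by a power of $n$ that depends only on $d$ and $p$. So is the number of sets $S'$. By (B.2), a sufficiently large $\Lambda$ ensures that
$$\sup_{0<h\le h_n}\ \sup_{x\in U}|\hat m_{p,h}(x)-I_S(x)|\le1.$$

By the definition of $A_j$,
$$\|I_S\|_U^2\ge cf(z_j)H^d\epsilon^{-2}\ge ctN^2/n.$$
Since $m$ is bounded, $P_X(U)\le C/n$, and $N\to\infty$, the triangle inequality completes the proof. ■
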